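# Resource Allocation with Unknown, Interacting Loads: Sharp Exponents for the Balance–Optimality Trade-off in Regular Problems and Applications to Demand Response

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine, up to a logarithmic factor, how accurately a time-varying supply can be balanced online when the consumption functions are unknown and are metered in Gaussian noise. There may be several resources, and each unknown function may depend on several settings. We assume Hölder smoothness $\beta\ge2$, a constraint Jacobian with a fixed rank pattern, and an interior, nondegenerate optimum. For a fixed system and $T$ rounds, the minimax root-mean-square imbalance is $T^{-\beta/(2\beta+\gamma)}$, where the effective dimension $\gamma$ is the value of an explicit linear program. For $N$ independent loads on one supply, $\gamma=1/N$, so adding unknown loads improves the exponent. Staying within distance $\delta$ of the optimal allocation can force additional imbalance, and we find the exact exponent for every $\delta$ above an explicit threshold. For $\beta=2$, under one further nondegeneracy condition, the threshold is itself optimal up to a logarithm. For air conditioners in thermally coupled rooms with no dispatchable generator, $1/\gamma$ is the fractional domination number of the floor plan.**

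## I. INTRODUCTION

### A. Motivation

A demand response coordinator chooses settings, such as thermostat set points, but what must match the supply is the power that these settings draw. Ma, Hu, and Spanos [1] observed that the map from settings to consumption is rarely known, which places unknown functions inside an equality constraint. They combined extremum seeking control (ESC) with primal-dual dynamics to approach the optimum. In their simulation the mismatch keeps oscillating within 6%, and the method is meant to run offline. They close by raising the questions of fluctuations, discrete time, and renewable supply.

Behind these questions lies a basic one. Suppose that the loads must be learned online, from noisy meters, while the supply moves. How much imbalance is unavoidable for *any* controller, and how does it depend on how near the optimum one must stay?

One might expect the answer to be the accuracy with which a consumption curve of smoothness $\beta$ can be estimated from $T$ readings, namely $T^{-\beta/(2\beta+1)}$. But a controller need not learn whole curves. If one load is calibrated at $K$ widely spaced settings and another at $K$ closely spaced ones, then $2K$ calibrations give $K^2$ accurately known totals. Two things limit this gain. Interacting loads must be calibrated jointly, and staying near the optimum forces each load to follow the supply.

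We quantify these effects for smooth problems with a fixed rank pattern and an interior, nondegenerate optimum (Assumptions 1 and 2). The contribution has three parts.

1. One formula gives the minimax imbalance, up to a logarithmic factor, for any number of resources and any pattern of interactions. It covers every tolerance on the allocation above an explicit threshold.
2. A multiscale algorithm attains this rate for every supply sequence in the operating range. It needs no convexity beyond quadratic growth at the optimum.
3. The lower bound holds for every controller, even one that knows the entire supply sequence in advance.

### B. Related Works

Stability of ESC was established in [2], [3]. Model-free primal-dual methods have since been developed for time-varying networks [4], with tracking bounds that depend on step size, dither, noise, and drift. These results concern particular algorithms.

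In online learning, equilibrium pricing with varying demand and noiseless responses was studied in [5], and safe pricing with a parametric response in [6]. Sharp trade-offs for noisy inequality constraints, where surplus in one round can offset deficit in another, were obtained in [7]. Minimax rates for contextual bandits over a known action set appear in [8]. Here the equality constraint is nonparametric, and errors of either sign count in every round.

The closest rates come from adaptive control and regression. A fixed target can be tracked with logarithmic cumulative squared error [9]. For a scalar plant with one unknown nonlinearity, the minimax tracking rate is the regression rate $T^{-\beta/(2\beta+1)}$ [10], which is also the rate for estimating an additive model [11]. We know of no published result in which several unknown loads improve this exponent, or which determines the trade-off studied here.

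Several of our tools are borrowed. Gaining resolution by combining imprecise components is the vernier principle, also used in data converters [12]. The algorithm uses optimism about unknown constraints [13], staged confidence tests [14], and cellwise polynomial regression [15]. The lower bound starts from the usual hypercube of bump functions [16]. Its counting step combines the proof of Shearer's entropy inequality [17] with Edmonds' greedy ordering [18]. Matching an entropy bound with a product construction through linear programming duality goes back to Friedgut and Kahn [19].

### C. Organization

Section II fixes notation. Section III states the main theorem and proves the upper and lower bounds. Section IV specializes them to heating, ventilation, and air conditioning (HVAC) systems, Section V evaluates the exponents, and Section VI concludes.

## II. PRELIMINARIES

We write $\|x\|$ for the maximum norm and $\|v\|_W=(v^{\mathrm T}Wv)^{1/2}$. For $S\subseteq\{1,\dots,N\}$, $x_S$ is the corresponding subvector and $b(S)=\sum_{i\in S}b_i$. Shannon entropy is denoted by $H$. The letter $C$ denotes positive constants that may change from line to line. They depend on the problem data, but not on the horizon $T$ or the tolerance $\delta$.

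*Definition 1:* Let $\beta\ge2$ and $\ell=\lceil\beta\rceil-1$. The Hölder norm $\|f\|_{C^\beta}$ is the largest of the sup norms of the derivatives of order at most $\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Thus $\beta=2$ means a Lipschitz gradient.

*Definition 2:* A *basis* of an $m\times N$ matrix of rank $m$ is a set of $m$ indices whose columns are independent. If $\mathcal B$ is the family of bases, the columns in $S$ have rank $r(S)=\max_{B\in\mathcal B}|B\cap S|$. The *base polytope* $\mathcal P$ is the convex hull of the indicator vectors $\mathbf 1_B$, $B\in\mathcal B$.

*Lemma 1:* [20, Theorem 1] Let $\phi_t$ be predictable random vectors, let $\xi_t$ be $\mathcal N(0,\sigma^2)$ given the past, and let $V_t=I+\sum_{s\le t}\phi_s\phi_s^{\mathrm T}$. With probability at least $1-\zeta$, for all $t$,

$$\Big\|\sum_{s\le t}\phi_s\xi_s\Big\|_{V_t^{-1}}^2\le\sigma^2\log\frac{\det V_t}{\zeta^2}.$$

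## III. MAIN RESULTS

### A. Problem Formulation

There are $N$ settings $x\in X=[0,1]^N$, $m$ resources, and a finite nonempty family $\mathcal A$ of unknown appliances. We identify an appliance $e$ with the nonempty set of settings that affect it. Two appliances may have the same set. For a supply $q$ in a cube $Q\subset\mathbb R^m$, the allocation problem is

$$\text{(P)}\qquad\min_{x\in X}\ c(x)\quad\text{subject to}\quad F_f(x):=g(x)+\sum_{e\in\mathcal A}a_ef_e(x_e)=q.$$

The cost $c$, the map $g$, and the nonzero vectors $a_e\in\mathbb R^m$ are known. The scalar functions $f=(f_e)$ are known only to belong to a class $\mathcal F$. All functions are defined on a bounded open box $\Omega\supset X$, and $c$ and $g$ have Lipschitz derivatives. The model of [1] has $m=1$ and one setting per appliance.

In round $t=1,\dots,T$, the controller sees $q_t\in Q$, chooses $x_t\in X$, possibly at random, and reads one meter per appliance:

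$$y_{t,e}=f_e(x_{t,e})+\xi_{t,e}.$$

The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

*Assumption 1:* There are constants $\beta\ge2$ and $L,\eta>0$ and a nonempty family $\mathcal B$ such that every $f\in\mathcal F$ satisfies the following.

(a) $\|f_e\|_{C^\beta}\le L$ for all $e$.

(b) At every $x\in\Omega$, the bases of the Jacobian $F_f'(x)$ are exactly the members of $\mathcal B$. The corresponding minors are at least $1/L$ in absolute value.

(c) There is an $L$-Lipschitz map $z_f:Q\to[\eta,1-\eta]^N$ with $F_f(z_f(q))=q$ and

$$L^{-1}\|x-z_f(q)\|^2\le c(x)-c(z_f(q))+L\|F_f(x)-q\|,\qquad x\in X.\tag{1}$$

By (1), $z_f(q)$ is the unique solution of (P). Put $d_e=\min\{|e|,m\}$ and $d=\max_ed_e$. The next assumption is used only for lower bounds. It says that the uncertainty is nonparametric and that the optimal settings respond to the supply.

*Assumption 2:* $\mathcal F$ contains a $C^\beta$ ball of positive radius about some $f^0$. The map $z^0=z_{f^0}$ is continuously differentiable near an interior point $q^0$ of $Q$, and for each $e$ the Jacobian of $z_e^0$ at $q^0$ has rank $d_e$.

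The *matching error* $M$ and the *allocation error* $D$ are defined by

$$M^2=\frac1T\sum_{t=1}^T\mathbb E\|F_f(x_t)-q_t\|^2,\qquad D^2=\frac1T\sum_{t=1}^T\mathbb E\|x_t-z_f(q_t)\|^2.$$

A controller is *$\delta$-accurate* if $D\le\delta$ for every $f\in\mathcal F$ and every supply sequence. Let $M^*(T,\delta)$ be the infimum, over such controllers, of the worst-case matching error. Every controller is $1$-accurate.

For $0<\delta\le1$, let $\delta_0=T^{-1/(2\beta+d)}$ and $\bar\delta=\max\{\delta,\delta_0\}$, and define

$$\rho(T,\delta)=\min_{b\in\mathcal P}\ \max_{e\in\mathcal A}\ \Big(T\,\bar\delta^{\,d_e-b(e)}\Big)^{-\frac{\beta}{2\beta+b(e)}}.\tag{2}$$

*Theorem 1:* Under Assumptions 1 and 2, for all sufficiently large $T$ and all $\delta$ with

$$T^{-\beta/(4\beta+2d)}\log T\le\delta\le1,\tag{3}$$

we have

$$C^{-1}\rho(T,\delta)\le M^*(T,\delta)\le C\rho(T,\delta)\log^{3/2}T.$$

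In particular, when only balance is required, the rate is

$$\rho(T,1)=T^{-\beta/(2\beta+\gamma)},\qquad\gamma=\min_{b\in\mathcal P}\max_{e\in\mathcal A}b(e).$$

Theorem 1 follows from Theorems 2 and 3 below. Both use the length $h=\rho(T,\delta)^{1/\beta}$ and the number $K=Th^{2\beta}$, which satisfy

$$T^{-1/(2\beta)}\le h\le\delta_0,\qquad K=\min_{b\in\mathcal P}\max_{e\in\mathcal A}\ \bar\delta^{-d_e}(\bar\delta/h)^{b(e)}.\tag{4}$$

To check (4), write the term in (2) as $\bar\delta^\beta(T\bar\delta^{2\beta+d_e})^{-\beta/(2\beta+b(e))}$. This shows that $h=\delta_0$ when $\delta\le\delta_0$. Since $0\le b(e)\le d_e$, the rate is nonincreasing in $\delta$ and is at least $T^{-1/2}$. Finally, the term in (2) is below, equal to, or above $h^\beta$ according as the term in (4) is below, equal to, or above $Th^{2\beta}$.

A *cell* of appliance $e$ is a cube $hj+[0,h)^e$, $j\in\mathbb Z^e$, that meets $[0,1]^e$. There are at most $CT^N$ cells. Informally, $K$ is the number of cells that $T$ readings can calibrate to accuracy $h^\beta$.

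The following lemma verifies the assumptions in the convex case.

*Lemma 2:* Let $c$, $g$, and $f^0$ be twice continuously differentiable, and let (a) and (b) hold on a $C^\beta$ ball about $f^0$. Suppose that $c+\lambda_0^{\mathrm T}F_{f^0}$ is strongly convex on $X$, with interior minimizer $x^*$. Then (c) holds, with suitable constants, on a smaller ball and a small cube about $q^0=F_{f^0}(x^*)$. Moreover, $z^0$ is continuously differentiable, with Jacobian

$$\Sigma^{-1}J^{\mathrm T}(J\Sigma^{-1}J^{\mathrm T})^{-1}\tag{5}$$

at $q^0$. Here $J=F_{f^0}'(x^*)$, and $\Sigma$ is the Hessian of $c+\lambda_0^{\mathrm T}F_{f^0}$ at $x^*$.

*Proof:* For $(f,\lambda)$ near $(f^0,\lambda_0)$, the function $c+\lambda^{\mathrm T}F_f$ is uniformly strongly convex and has an interior minimizer $x(\lambda)$. Adding the growth inequalities at $x=x(\lambda)$ and $x'=x(\lambda')$ gives

$$\|x-x'\|^2\le C(\lambda'-\lambda)^{\mathrm T}(F_f(x)-F_f(x')).$$

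Stationarity and (b) give $\|\lambda-\lambda'\|\le C\|x-x'\|$. Hence the dual function, whose gradient is $F_f(x(\lambda))-q$, is uniformly strongly concave on a fixed ball about $\lambda_0$.

Its gradient at $\lambda_0$ tends to zero as $(f,q)\to(f^0,q^0)$, so it has a stationary point $\lambda$ in that ball. Set $z_f(q)=x(\lambda)$. Strong convexity gives (1), and the two inequalities above give the Lipschitz bound. The implicit function theorem, applied to the optimality conditions, gives the last assertion. ■

*Remark 1:* At $z=z_f(q)$ there is a bounded Lagrange multiplier, by (b). Expanding the Lagrangian gives

$$|c(x)-c(z)|\le C\big(\|x-z\|^2+\|F_f(x)-q\|\big).\tag{6}$$

By (1) and (6), $D^2$ is comparable to the average welfare loss, up to an additive term of order $M$.

### B. Multiscale Optimistic Algorithm

Fix $b\in\mathcal P$ attaining the minimum in (4). We first construct sparse menus of settings that can meet any supply. Different bases correct the imbalance at different scales, and setting $i$ is responsible for a fraction $b_i$ of the scales.

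*Lemma 3:* There are constants $s_0\in(0,1]$ and $C_1$ and finite sets $\mathcal G(s)\subset X$, for $1/T\le s\le s_0$, which do not depend on $f$ and have the following properties.

(i) For every $f\in\mathcal F$ and $q\in Q$, some $x\in\mathcal G(s)$ satisfies $\|x-z_f(q)\|\le C_1s$ and $\|F_f(x)-q\|\le C_1/T$.

(ii) Let $s'=\max\{s,h\}$. Within any cube of side $s'$ in $\mathbb R^e$, the points $x_e$ with $x\in\mathcal G(s)$ occupy at most $C(s'/h)^{b(e)}$ cells.

*Proof:* If $s\le h$, take $\mathcal G(s)=X\cap T^{-1}\mathbb Z^N$. From now on let $s>h$, and call a point *balanced* if $F_f=q$ there.

Suppose that $x\in X$ is within $\tau\le s_0$ of a balanced point, and let $B\in\mathcal B$. Then $x$ can be balanced by changing only the coordinates in $B$, each by at most $C_0\tau$. Indeed, let $J_B$ consist of the columns $B$ of $F_f'(x)$. Its inverse is uniformly bounded and $F_f'$ is uniformly Lipschitz. For a large constant $C_0$ and then small $s_0$, the map

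$$u\mapsto u-J_B^{-1}(F_f(x+u)-q),\qquad u\in\mathbb R^B,$$

is therefore a contraction of the ball of radius $C_0\tau$ into itself.

Write $b=\sum_{k=1}^p\pi_k\mathbf 1_{B_k}$ as a convex combination, with $p\le|\mathcal B|$. Put $\tau_0=s$ and $\tau_k=\tau_{k-1}(h/s)^{\pi_k}$, so that $\tau_p=h$. Define the sumsets

$$G_i=s\mathbb Z+\sum_{k:\,i\in B_k}\big(\tau_k\mathbb Z\cap[-C_0\tau_{k-1},C_0\tau_{k-1}]\big).$$

Let $\mathcal G(s)$ consist of the points of $X\cap T^{-1}\mathbb Z^N$ within $2h$ of $\prod_iG_i$.

The $k$th summand has at most $3C_0(s/h)^{\pi_k}$ elements, each of size at most $C_0s$. An interval of length $5s$ thus contains at most $C(s/h)^{b_i}$ points of $G_i$. Multiplying over $i\in e$ proves (ii).

For (i), round $z_f(q)$ to $s\mathbb Z^N$. The result is within $\tau_0$ of a balanced point. For $k=1,\dots,p$, compute the balancing correction on $B_k$, round it toward zero to multiples of $\tau_k$, and apply it. After step $k$ the point is within $\tau_k$ of a balanced point.

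All these points stay within $(1+pC_0)s$ of $z_f(q)$, so they lie in $X$ if $s_0$ is small. At the end we have a balanced point within $h$ of $\prod_iG_i$. Rounding it to the grid of mesh $1/T\le h$ proves (i). ■

Next we estimate each $f_e$ separately in each cell. Given $x$ and $e$, let $\phi$ be the vector of monomials of degree at most $\ell$ in $x_e-hj$, where $hj$ is the corner of the cell containing $x_e$. Suppose that this cell was visited $n$ times before round $t$, with feature vectors $\phi_k$ and readings $y_k$. Set

$$V=I+\sum_{k\le n}\phi_k\phi_k^{\mathrm T},\qquad\hat f_e(x_e)=\phi^{\mathrm T}V^{-1}\sum_{k\le n}\phi_ky_k.$$

Let $\hat F_t=g+\sum_ea_e\hat f_e$. With $n$, $V$, and $\phi$ depending on $e$ as above, define the width

$$w_t(x)=C_w\sum_{e\in\mathcal A}\Big[\big(\sqrt{\log T}+\sqrt n\,h^\beta\big)\|\phi\|_{V^{-1}}+h^\beta\Big].$$

*Lemma 4:* For a sufficiently large constant $C_w\ge C_1$, with probability at least $1-1/T$,

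$$\|\hat F_t(x)-F_f(x)\|\le w_t(x)\quad\text{for all }t\le T,\ x\in X.\tag{7}$$

On every run that visits at most $K'$ cells in total,

$$\sum_{t=1}^Tw_t(x_t)^2\le C\big(K'\log^2T+Th^{2\beta}\log T\big).\tag{8}$$

*Proof:* In a cell, Taylor's theorem gives $f_e=\theta^{\mathrm T}\phi+\varepsilon$, with $\theta$ and $\phi$ bounded and $|\varepsilon|\le Ch^\beta$. Hence

$$\hat f_e-f_e=\phi^{\mathrm T}V^{-1}\Big(\sum_k\phi_k\xi_k+\sum_k\phi_k\varepsilon_k-\theta\Big)-\varepsilon.$$

By Lemma 1 and a union bound over the cells, the first sum has $V^{-1}$-norm at most $C\sqrt{\log T}$, with the stated probability. The second has $V^{-1}$-norm at most $(\sum_k\varepsilon_k^2)^{1/2}\le C\sqrt n\,h^\beta$. The Cauchy–Schwarz inequality gives (7).

Each visit multiplies $\det V$ by $1+\|\phi\|_{V^{-1}}^2$. Since $\|\phi\|_{V^{-1}}\le C$ and $\log\det V\le C\log T$, the values $\|\phi\|_{V^{-1}}^2$ sum to at most $C\log T$ in each cell. A cell visited $n$ times in all therefore contributes at most $C(\log T+nh^{2\beta})\log T$. Summing over the visited cells gives (8). ■

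The algorithm uses the scales $s_l=2^{-l}s_0$ and two constants $C_2$ and $C_4$, which are fixed in the proof below. Let $l_*$ be the first index with $C_4s_l\le\delta/2$. In round $t$, for $l=0,1,\dots$, do the following.

1. Choose $x^l$ to minimize $c$ over the points $x\in\mathcal G(s_l)$ satisfying
$$\|\hat F_t(x)-q_t\|\le2w_t(x)\quad\text{and, if }l\ge1,\quad\|x-x^{l-1}\|\le C_2s_l.\tag{9}$$
2. If $w_t(x^l)>s_l^2$ or $l=l_*$, apply $x_t=x^l$ and end the round. Otherwise go to level $l+1$.

If no point satisfies (9), apply any setting. The test in step 2 ensures that a finer menu is used only after the optimum has been located at the preceding scale.

*Theorem 2:* Under Assumption 1, for large $T$ and $\delta$ as in (3), this algorithm is $\delta$-accurate. It has $M\le C\rho(T,\delta)\log^{3/2}T$ for every $f\in\mathcal F$ and every supply sequence in $Q$.

*Proof:* Work on the event (7). Fix a round and put $z=z_f(q_t)$. Let $\tilde x^l\in\mathcal G(s_l)$ be the point given by Lemma 3(i). We will choose $C_4\ge1/s_0$, so every scale used satisfies $s_l\ge\delta/(4C_4)$. In particular, $s_l^2\ge1/T$ for large $T$.

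We show by induction that $\tilde x^l$ satisfies (9) at every level reached. The first condition always holds, because $w_t\ge C_wh^\beta\ge C_1/T$. This settles $l=0$.

If $\tilde x^l$ satisfies (9), then (6) and (7) give

$$c(x^l)\le c(\tilde x^l)\le c(z)+Cs_l^2,\qquad\|F_f(x^l)-q_t\|\le3w_t(x^l).$$

If the algorithm continues, then $w_t(x^l)\le s_l^2$, and (1) yields $\|x^l-z\|\le C_3s_l$. The constant $C_3$ does not depend on $C_2$ or $C_4$. With $C_2=C_1+2C_3$, the point $\tilde x^{l+1}$ satisfies the second condition in (9), which completes the induction.

Put $C_4=\max\{C_2+2C_3,1/s_0\}$. A round that ends at level $l$ has

$$\|x_t-z\|\le C_4s_l.\tag{10}$$

By the stopping rule, every round therefore satisfies

$$\|F_f(x_t)-q_t\|\le3w_t(x_t),\qquad\|x_t-z\|^2\le\delta^2/4+C_4^2w_t(x_t).\tag{11}$$

We now count the visited cells. Fix $l$ and $e$, and put $s'=\max\{s_l,h\}$. Then $s'\ge\bar\delta/C$, because $s_l\ge\delta/(4C_4)$ and $h=\bar\delta$ when $\delta<\delta_0$.

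By (10) and the Lipschitz property of $z_f$, the points $x_{t,e}$ applied at level $l$ lie in at most $C(s')^{-m}$ cubes of side $s'$. They also lie in at most $C(s')^{-|e|}$ such cubes. By Lemma 3(ii), the number of cells they occupy is at most

$$C(s')^{-d_e}(s'/h)^{b(e)}\le C\bar\delta^{-d_e}(\bar\delta/h)^{b(e)}\le CK,$$

where we used $b(e)\le d_e$. There are at most $C\log T$ levels, so (8) gives

$$\frac1T\sum_{t=1}^Tw_t(x_t)^2\le C\rho^2\log^3T.$$

Failure of (7) adds at most $C/T\le C\rho^2$ to $M^2$, so (11) proves the bound on $M$. Finally, (3) and (4) give $\rho\le\delta_0^\beta\le\delta^2/\log^2T$. By (11) and the Cauchy–Schwarz inequality,

$$D^2\le\delta^2/4+C\rho\log^{3/2}T+1/T\le\delta^2$$

for large $T$. ■

### C. Lower Bounds for All Controllers

Throughout this subsection Assumptions 1 and 2 hold, and $F^0=F_{f^0}$. Replacing $\delta$ by $\bar\delta$ only weakens the requirement on the controller, so we take $\delta=\bar\delta\ge h$. We use a small constant $\alpha\in(0,1)$. The constants $C$ do not depend on $\alpha$ until it is fixed at the end of a proof.

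Let $\mu$ be the uniform distribution on a small cube $Q_0\subset Q$ about $q^0$. By Assumption 2, some $d_e$ components of $z_e^0$, together with $m-d_e$ coordinates of $q$, form a local coordinate system. If $Q_0$ is small, it follows that

$$\mu\{q:z_e^0(q)\in I\}\le Cs^{d_e}\quad\text{for every cube }I\text{ of side }s.\tag{12}$$

Let $\mathcal L$ be a set of cells, each labeled by its appliance. We define two properties of a supply $q\in Q_0$.

- It is *served* if there is $x\in X$ with $\|F^0(x)-q\|\le h$ and $\|x-z^0(q)\|\le3\delta$ such that, for every $e$, the cell of $x_e$ belongs to $\mathcal L$.
- It is *crowded* if, for some $e$, more than $\sqrt\alpha K\delta^{d_e}$ of the cells of $e$ in $\mathcal L$ lie within $(3+L)\delta$ of $z_e^0(q)$.

The key fact is that a small number of cells cannot serve many supplies, however they are arranged.

*Lemma 5:* If $|\mathcal L|\le\alpha K$, then the supplies that are served or crowded have $\mu$-measure at most $C\sqrt\alpha$.

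*Proof:* By (12), the mean number of nearby cells of $e$ is at most $C\alpha K\delta^{d_e}$. Markov's inequality bounds the measure of the crowded supplies.

Partition $Q_0$ into at most $C\delta^{-m}$ cubes of side at most $\delta$, and consider one that contains an uncrowded point. Since $z^0$ is $L$-Lipschitz, the served supplies in this cube together use at most $\sqrt\alpha K\delta^{d_e}$ cells of each $e$. Let $W$ be a maximal $h$-separated set of these supplies, and put $R=\delta/h$. Their volume is at most $|W|(2h)^m$, so it suffices to prove

$$\vartheta:=|W|/R^m\le C\sqrt\alpha.\tag{13}$$

Assume that $W$ is nonempty, and choose a serving point $x(q)$ for each $q\in W$. Take $q$ uniform on $W$ and put $Y_i=\lfloor x_i(q)/h\rfloor$. Then

$$H(Y_e)\le\log(\sqrt\alpha K\delta^{d_e}),\qquad e\in\mathcal A.\tag{14}$$

*Step 1: an entropy bound from the rank pattern.* We claim that for every set $S$ of settings,

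$$H(Y_S)\ge\log\vartheta+\big(m-r(S^c)\big)\log R-C.\tag{15}$$

The map $x\mapsto(x_S,F^0(x))$ has constant rank $|S|+r(S^c)$ on $\Omega$. By the rank theorem, each point of $X$ has a neighborhood on which $F^0$ is a Lipschitz function of $x_S$ and of $r(S^c)$ of its own components. Finitely many such neighborhoods cover $X$.

Fix $Y_S$. Classify $q\in W$ by a neighborhood containing $x(q)$ and by the grid intervals of length $h$ containing its $r(S^c)$ distinguished components. There are at most $CR^{r(S^c)}$ classes. Each has diameter at most $Ch$, and hence at most $C$ members. So $H(q\mid Y_S)\le r(S^c)\log R+C$, which is (15).

*Step 2: duality.* Take logarithms in (4) and apply the minimax theorem. This gives a probability vector $(p_e)$ such that, for every $B\in\mathcal B$,

$$\sum_ep_e\big(d_e\log(1/\delta)+|B\cap e|\log R\big)\ge\log K.$$

Put $u_i=\sum_{e\ni i}p_e$. Combining this inequality with (14) gives

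$$\sum_ep_eH(Y_e)\le\log\sqrt\alpha+u(B)\log R,\qquad B\in\mathcal B.\tag{16}$$

*Step 3: the greedy basis.* Order the settings so that $u_1\ge\dots\ge u_N$, and put $u_{N+1}=0$ and $[i]=\{1,\dots,i\}$. Scan the columns of the Jacobian from $N$ down to $1$, keeping each column that increases the rank. The resulting basis $B$ satisfies $|B\cap[i]|=m-r([i]^c)$ for all $i$.

Conditioning reduces entropy, so $H(Y_e)\ge\sum_{i\in e}H(Y_i\mid Y_{[i-1]})$. Summation by parts and (15) give

$$\begin{aligned}\sum_ep_eH(Y_e)&\ge\sum_i(u_i-u_{i+1})H(Y_{[i]})\\&\ge u_1(\log\vartheta-C)+\log R\sum_i(u_i-u_{i+1})|B\cap[i]|\\&=u_1(\log\vartheta-C)+u(B)\log R.\end{aligned}$$

Comparison with (16) yields $u_1(\log\vartheta-C)\le\log\sqrt\alpha<0$. Since $0<u_1\le1$, this proves (13). ■

*Theorem 3:* Under Assumptions 1 and 2, for large $T$ and every $0<\delta\le1$, there are supplies $q_1,\dots,q_T\in Q$ with the following property. Present them in any fixed order, and reveal the whole sequence in advance. Every controller that has $D\le\delta$ for all $f\in\mathcal F$ has $M\ge C^{-1}\rho(T,\delta)$ for some $f\in\mathcal F$.

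*Proof:* *Step 1: the supplies.* Take $\alpha$ so small that the bound in Lemma 5 is at most $1/8$, and draw $T$ independent points from $\mu$. For a fixed $\mathcal L$ with $|\mathcal L|\le\alpha K$, Hoeffding's inequality shows that more than $T/4$ of them are served or crowded with probability at most $\exp(-T/32)$.

By (4), $K\le T^{d/(2\beta+d)}$, so there are at most $(CT^N)^K=\exp(o(T))$ such sets $\mathcal L$. We can therefore fix a list in which, for every such $\mathcal L$, at most $T/4$ supplies are served or crowded.

*Step 2: the models.* Let $\varphi_e$ be smooth, supported in $(-1,2)^e$, and at least $1$ on $[0,1]^e$. Give each cell an independent uniform sign $\omega_{e,j}$, and set

$$f_e^\omega(y)=f_e^0(y)+\alpha h^\beta\sum_j\omega_{e,j}\,\varphi_e(y/h-j).$$

At most $3^N$ bumps of an appliance overlap at any point. Hence $\|f_e^\omega-f_e^0\|_{C^\beta}\le C\alpha$, and $f^\omega\in\mathcal F$ for small $\alpha$.

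Write $F^\omega$ and $z^\omega$ for the corresponding maps. We have $\|F^\omega-F^0\|\le C\alpha h^\beta$ everywhere. Apply (1) to each of $f^\omega$ and $f^0$ at the other's optimum, and add. This gives $\|z^\omega-z^0\|^2\le C\alpha h^\beta$. Since $\beta\ge2$, for small $\alpha$ we have

$$\|F^\omega-F^0\|\le h/2,\qquad\|z^\omega-z^0\|\le h.\tag{17}$$

*Step 3: few cells are learned.* Fix a cell $(e,j)$. Let $\Lambda_t$ be the log-likelihood ratio, after $t$ rounds, between $\omega$ and the vector obtained by flipping $\omega_{e,j}$. Call the cell *learned* if $\max_{t\le T}|\Lambda_t|>1$, and let $\mathcal L$ be the random set of learned cells.

Given $\omega$, the process $\Lambda_t-v_t/2$ is a martingale with predictable variance

$$v_t=4\alpha^2h^{2\beta}\sigma^{-2}\sum_{s\le t}\varphi_e(x_{s,e}/h-j)^2.$$

A learned cell has $v_T>1$ or $\max_t|\Lambda_t-v_t/2|>1/2$. By the inequalities of Markov and Doob, this has probability at most $5\,\mathbb Ev_T$. Summing over cells and using bounded overlap gives $\mathbb E|\mathcal L|\le C\alpha^2K$. Hence $\Pr(|\mathcal L|>\alpha K)\le1/8$ for small $\alpha$.

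*Step 4: an unlearned cell causes imbalance.* Condition on the controller's randomness, the readings before round $t$, and all signs except $\omega_{e,j}$. These determine $x_t$ and $|\Lambda_{t-1}|$. If $|\Lambda_{t-1}|\le1$, Bayes' rule gives each value of the remaining sign probability at least $1/4$.

If $x_{t,e}$ lies in this cell, the two possible values of $F^\omega(x_t)$ differ by at least $2\alpha h^\beta\|a_e\|$. One of them is at least half that far from $q_t$. Sum over cells, noting that $x_t$ lies in exactly $|\mathcal A|$ of them. This gives

$$\mathbb E\|F^\omega(x_t)-q_t\|^2\ge C^{-1}\alpha^2h^{2\beta}\Pr(\text{some cell of }x_t\text{ is not in }\mathcal L).\tag{18}$$

*Step 5: conclusion.* Choose $t$ uniformly at random. Since $D\le\delta$, the event $\|x_t-z^\omega(q_t)\|>2\delta$ has probability at most $1/4$. By Steps 1 and 3 and by (17), the event

$$q_t\text{ is neither served nor crowded, and }\|x_t-z^0(q_t)\|\le3\delta\tag{19}$$

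has probability at least $1-\frac18-\frac14-\frac14=\frac38$.

On this event, either some cell of $x_t$ is not learned, or $\|F^0(x_t)-q_t\|>h$. One alternative has probability at least $3/16$. In the first case, use (18). In the second, (17) gives $\|F^\omega(x_t)-q_t\|>h/2$. Either way, the average of $M^2$ over $\omega$ is at least $C^{-1}\alpha^2h^{2\beta}$. ■

The same construction limits how small $\delta$ can be.

*Theorem 4:* Under Assumptions 1 and 2, let $\lambda_0$ be the Lagrange multiplier of (P) at $(f^0,q^0)$. Suppose that some appliance $e$ has $d_e=d$ and $\lambda_0^{\mathrm T}a_e\ne0$, and that some basis $B$ omits a setting $i\in e$. Then, for large $T$, every controller has worst-case allocation error

$$D\ge C^{-1}T^{-(\beta-1)/(2\beta+d)}.$$

*Proof:* Use the preceding construction with $\delta=h=\delta_0$, so that $K=h^{-d}$. Choose $\varphi_e(y)=1+y_i$ on the unit cube. We may assume that $D\le h$ for all models, since $h\ge h^{\beta-1}$. The crowding threshold for $e$ is now $\sqrt\alpha<1$. On the event (19), the cell of $x_{t,e}$ is therefore not learned.

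Let $J_B$ consist of the columns $B$ of the Jacobian of $F^\omega$, and define

$$\Gamma^\omega(x)=\partial_ic(x)-\nabla_Bc(x)^{\mathrm T}J_B(x)^{-1}\partial_iF^\omega(x).$$

This function is uniformly Lipschitz and vanishes at $z^\omega(q)$. Thus $|\Gamma^\omega(x_t)|\le C\|x_t-z^\omega(q_t)\|$.

Flipping the sign of the cell of $x_{t,e}$ leaves $J_B(x_t)$ unchanged and changes $\partial_iF^\omega(x_t)$ by $\pm2\alpha h^{\beta-1}a_e$. Suppose that $\|x_t-z^0(q_t)\|\le3h$. For small $Q_0$ and $\alpha$ and large $T$, the vector $\nabla_Bc^{\mathrm T}J_B^{-1}$ at $x_t$ is close to $-\lambda_0^{\mathrm T}$. The flip then changes $\Gamma^\omega(x_t)$ by at least $\alpha h^{\beta-1}/C$.

Under the conditioning of Step 4, if $|\Lambda_{t-1}|\le1$, then $|\Gamma^\omega(x_t)|$ is at least half this amount with probability at least $1/4$. Since (19) has probability at least $3/8$, the average of $D^2$ over $\omega$ is at least $C^{-1}\alpha^2h^{2\beta-2}$. ■

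*Remark 2:* For $\beta=2$, the bound in Theorem 4 is $T^{-1/(4+d)}$, which matches the lower end of (3) up to a logarithm. Under its hypotheses, Theorems 1 and 4 thus describe all achievable pairs of exponents for $(D,M)$.

## IV. APPLICATIONS TO DEMAND RESPONSE WITH COUPLED HVAC SYSTEMS

Consider $n\ge2$ rooms, with set points rescaled to $[0,1]$ and strictly convex quadratic discomfort costs, as in [1]. The nominal consumption $f_i^0(x_i)$ is smooth and convex, with slope bounded away from zero.

A graph $G$ records which rooms exchange heat. The true consumption of unit $i$ may be any function within a small fixed $C^\beta$ distance of $f_i^0$. It may depend on the set points in $e_i$, the set consisting of room $i$ and its neighbors. Let $q_t$ be the renewable supply. We consider two markets:

$$\text{(I)}\quad\sum_if_i(x_{e_i})=q_t,\qquad\qquad\text{(II)}\quad\sum_if_i(x_{e_i})-Px_0=q_t.$$

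In (II), a generator of known capacity $P$ runs at level $x_0\in[0,1]$ with a strictly convex quadratic cost. With no edges and $q_t\equiv0$, this is problem (P6) of [1].

The *fractional domination number* $\nu$ of $G$ is the least total of nonnegative weights on the rooms that gives every $e_i$ weight at least $1$.

*Corollary 1:* Suppose that the nominal optimum at $q^0$ is interior and has a positive price. Let $Q$ be a sufficiently small fixed interval about $q^0$, and let the uncertainty ball be sufficiently small. Put $\gamma=1/\nu$ in market (I) and $\gamma=0$ in market (II). For large $T$ and $T^{-1/(2\beta+1)}\log T\le\delta\le1$, the minimax matching error is

$$\big(T\delta^{1-\gamma}\big)^{-\beta/(2\beta+\gamma)}\tag{20}$$

up to a factor $C\log^{3/2}T$. For $\beta=2$, no controller is $\delta$-accurate with $\delta<C^{-1}T^{-1/5}$.

*Proof:* All partial derivatives of the constraint are bounded away from zero, so the bases are the singletons and $\mathcal P$ is the probability simplex. The nominal Lagrangian is strongly convex and has a diagonal Hessian. Lemma 2 gives Assumption 1. Every entry of (5) is nonzero, which gives Assumption 2 with $d_e=1$.

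The term in (2) equals $\delta^\beta(T\delta^{2\beta+1})^{-\beta/(2\beta+b(e))}$, which is nondecreasing in $b(e)$. So (20) holds with $\gamma=\min_b\max_ib(e_i)$. In (I), linear programming duality gives $\gamma=1/\nu$. In (II), placing all weight on the generator gives $\gamma=0$. Theorem 4 gives the last assertion. ■

For $\beta=2$, ignoring logarithms, the two trade-off curves are

$$\text{(I)}\quad M^{4\nu+1}\delta^{2\nu-2}\approx T^{-2\nu},\qquad\qquad\text{(II)}\quad M^2\delta\approx T^{-1}.$$

Both reach $M\approx T^{-2/5}$ at the best possible allocation accuracy $\delta\approx T^{-1/5}$. At that accuracy, additional loads and a known generator do not improve the exponent. Allowing a larger $\delta$ improves the balance, except in market (I) with $\nu=1$. Unknown thermal coupling of any fixed size, however small, can change the exponent.

## V. NUMERICAL RESULTS

Table I evaluates (20) for $\beta=2$ and ten rooms, the number of consumers used in [1]. Each entry is the exponent $a$ for which the minimax cumulative squared imbalance is $T^a$, up to logarithms. These are exact values of the formula, not simulation results.

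**TABLE I. Exponent of the cumulative squared imbalance**

| System | $\gamma$ | $\delta=1$ | $\delta=T^{-1/10}$ | $\delta=T^{-1/5}\log T$ |
|---|---|---|---|---|
| (I), one room adjoins all others | 1 | 1/5 | 1/5 | 1/5 |
| (I), ring of rooms | 3/10 | 3/43 | 29/215 | 1/5 |
| (I), row of rooms | 1/4 | 1/17 | 11/85 | 1/5 |
| (I), independent rooms | 1/10 | 1/41 | 23/205 | 1/5 |
| (II), any floor plan | 0 | 0 | 1/10 | 1/5 |

The classical regression rate corresponds to $a=1/5$. Ten independent loads reduce the exponent to $1/41$, although none of their consumption curves is known.

## VI. CONCLUSIONS

For smooth allocation problems with a fixed rank pattern and an interior, nondegenerate optimum, formula (2) gives the unavoidable imbalance, up to a logarithmic factor, throughout the range (3). Apart from smoothness and tolerance, its exponent depends only on which settings can restore balance and which settings each unknown appliance depends on. Redundant loads allow supply and demand to be matched more accurately than any one consumption curve can be estimated.

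The results concern a fixed static system as $T$ grows, and the constants may grow quickly with its size. The algorithm is centralized and searches finite menus whose size is polynomial in $T$ only for fixed $N$. Open problems include an efficient distributed implementation, active operating limits, thermal dynamics, the exact logarithmic factor, and tolerances below (3) when $\beta>2$.

## REFERENCES

[1] K. Ma, G. Hu, and C. J. Spanos, "Resource allocation with unknown constraints: An extremum seeking control approach and applications to demand response," manuscript.

[2] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[3] Y. Tan, D. Nešić, and I. Mareels, "On non-local stability properties of extremum seeking control," *Automatica*, vol. 42, 2006.

[4] Y. Chen, A. Bernstein, A. Devraj, and S. Meyn, "Model-free primal-dual methods for network optimization with application to real-time optimal power flow," arXiv:1909.13132.

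[5] D. Jalota, H. Sun, and N. Azizan, "Online learning for equilibrium pricing in markets under incomplete information," arXiv:2303.11522.

[6] S. Hutchinson, B. Turan, and M. Alizadeh, "Safe pricing mechanisms for distributed resource allocation with bandit feedback," arXiv:2307.15785.

[7] V. Aggarwal, "Constrained online learning with noisy constraint values," arXiv:2609.06921.

[8] A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov, "A conversion theorem and minimax optimality for continuum contextual bandits," arXiv:2406.05714.

[9] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Annals of Statistics*, vol. 7, 1979.

[10] A. Juditsky and A. Nazin, "On minimax approach to non-parametric adaptive control," *International Journal of Adaptive Control and Signal Processing*, vol. 15, 2001.

[11] C. J. Stone, "Additive regression and other nonparametric models," *Annals of Statistics*, vol. 13, 1985.

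[12] A. T. Nguyen, J. Xu, and Z. Yang, "A bio-inspired redundant sensing architecture," in *Advances in Neural Information Processing Systems*, 2016.

[13] W. Xu, Y. Jiang, B. Svetozarevic, and C. N. Jones, "Constrained efficient global optimization of expensive black-box functions," in *Proceedings of ICML*, 2023.

[14] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," *Journal of Machine Learning Research*, vol. 3, 2002.

[15] Y. Liu, Y. Wang, and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," in *Proceedings of AISTATS*, 2021.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *Journal of Combinatorial Theory, Series A*, vol. 43, 1986.

[18] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

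[19] E. Friedgut and J. Kahn, "On the number of copies of one hypergraph in another," *Israel Journal of Mathematics*, vol. 105, 1998.

[20] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.
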